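# Local Constrained Bayesian Optimization at the Optimal Rate with Polynomial Dependence on Dimension, for Every Matérn Smoothness ν > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization avoids exponential dependence on the dimension, but its known rates for constrained problems are slow. For the Matérn-5/2 prior, Jing, Fan, Ng and Hu (2026) bound the squared stationarity and feasibility residuals by $\tilde{\mathcal O}(n^{-1/6})$ after $n$ noisy evaluations. We give a new algorithm for a known Matérn prior of any smoothness $\nu>1$, on any compact convex domain in dimension $d\ge2$, with evaluations allowed outside the domain. Its squared stationarity residual decays as $n^{-(\nu-1)/\nu}$. Its squared feasibility residual decays as $n^{-1}$ whenever the regularity condition of Jing et al. holds at the returned point. The bounds hold for every $n$. Their constants are polynomial in the dimension, the number of constraints, $\log n$, the inverse failure probability and the other problem parameters. The feasibility exponent is optimal, and the stationarity exponent is optimal on balls. The algorithm does most of its descent on resampled copies of the problem, among which the true problem is hidden at a random position.

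## 1 Introduction

Bayesian optimization (BO) fits a Gaussian process (GP) to noisy evaluations of an expensive function and uses the fit to choose further evaluations. In engineering design and controller tuning, the constraints are often as expensive and as unknown as the objective. Constrained BO models them with GPs as well.

Guarantees for global BO typically deteriorate exponentially with the dimension $d$. Local BO asks only for a stationary point, and in return admits bounds polynomial in $d$ (Wu et al., 2023). Jing et al. (2026) carried this approach to constrained problems. For RBF and Matérn-5/2 priors, under a regularity condition, their algorithm LCBO has average squared Karush–Kuhn–Tucker (KKT) residuals of order $n^{-1/6}$. Their analysis requires a four times differentiable kernel, which excludes Matérn-3/2.

This rate is far from the cost of checking a candidate. For Matérn-5/2, the gradient at one point can be estimated with squared error of order $n^{-3/5}$ (von Rohr et al., 2026), and a constraint value with squared error of order $n^{-1}$. Better estimates alone do not close the gap. A step of length $h$ needs about $h^{-2\nu}$ evaluations, and the usual descent argument allows about $h^{-\nu}$ such steps.

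We show that, up to polynomial factors, the whole search costs as many evaluations as one such step. The contributions are the following.

- We introduce a local method that descends on a sequence of resampled copies of the problem. Only its last step needs a precise model of the true functions.
- For every Matérn smoothness $\nu>1$ and every compact convex domain, we prove the rate $n^{-(\nu-1)/\nu}$ for stationarity. Under regularity at the output, we prove the rate $n^{-1}$ for feasibility. The constants are deterministic and polynomial in the dimension. No gradient dominance, nondegeneracy or Lipschitz gradient is assumed.
- We prove lower bounds with the same exponents, for stationarity on balls and for feasibility on every domain. We also give high-dimensional problems on which the regularity condition holds with high probability.

| Result | Prior and setting | Squared stationarity | Squared feasibility |
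|---|---|---|---|
| Wu et al. (2023) | Matérn-5/2, unconstrained, interior iterates | $n^{-1/3}$ | – |
| Jing et al. (2026) | Matérn-5/2, regularity | $n^{-1/6}$ | $n^{-1/6}$ |
| This paper | Matérn-5/2, regularity for feasibility only | $n^{-3/5}$ | $n^{-1}$ |
| This paper | Matérn-$\nu$ with $\nu>1$, likewise | $n^{-(\nu-1)/\nu}$ | $n^{-1}$ |

The table omits logarithms and polynomial factors in the problem parameters.

The problem we study is
$$\min_{x\in\mathcal X}f(x)\quad\text{subject to}\quad c(x)=0,$$
where $\mathcal X\subset\mathbb R^d$, $d\ge2$, and $c$ takes values in $\mathbb R^m$. Write $F=(f,c)$. One evaluation at $z$ returns $F(z)$ plus independent $\mathcal N(0,\sigma^2I)$ noise.

**Remark 1.1.** The GPs are defined on $\mathbb R^d$, and evaluations may be infeasible or lie outside $\mathcal X$. The exploration batches and error functions of Wu et al. (2023) and Jing et al. (2026) also range over $\mathbb R^d$. Our iterates and output stay in $\mathcal X$. We count evaluations and place no limit on computation.

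## 2 Related Work

**Constrained Bayesian Optimization.** One family of methods builds feasibility into the acquisition function (Gardner et al., 2014). Another moves the constraints into a penalty (Lu & Paulson, 2022). Methods aimed at high dimension use trust regions (Eriksson & Poloczek, 2021) or sequential quadratic programming (Brunzema & Trimpe, 2025). The closest work is Jing et al. (2026), from which we take the problem, the residuals and the regularity condition. That condition comes from the penalty literature (Lin et al., 2022). Cui et al. (2026) obtain $\mathcal O(\epsilon^{-3})$ complexity with stochastic constraints, but their oracle supplies stochastic gradients.

**Local Bayesian Optimization.** Müller et al. (2021) proposed alternating gradient estimation with descent. Wu et al. (2023) proved rates polynomial in $d$, and Fan et al. (2024) analyzed a variant that minimizes a confidence bound. Von Rohr et al. (2026) sharpened the gradient error bounds and treated fixed objectives in a reproducing kernel Hilbert space. Their stationarity bound for Matérn-5/2 requires $d\le7$. For unconstrained $\beta$-Hölder functions with $\beta\ge2$, Akhavan et al. (2024) obtain the exponent $(\beta-1)/(2\beta-1)$ for the squared gradient. They reach the exponent $(\beta-1)/\beta$ under gradient dominance.

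**Ideas used here.** Several ingredients are borrowed:

- exact-penalty steps and interpolation models (Cartis et al., 2011; Conn et al., 2009);
- stopping at a random iterate (Ghadimi & Lan, 2013);
- exchanging the truth with a posterior sample (Russo & Van Roy, 2014);
- Matheron's rule for conditional sampling (see Wilson et al., 2021);
- the rank–trace argument for Schur products of Vybíral (2020) and Khare (2021), which Lemma A.6 adapts.

Sequences of correlated random instances also appear in hardness proofs (Gamarnik, 2021). Our contribution is to use such a sequence as an algorithm, and to simulate it with few evaluations.

## 3 Preliminaries

### 3.1 Gaussian Process Fundamentals

A centered stationary GP with spectral density $S$ has covariance $\int e^{i\langle\omega,x-y\rangle}S(\omega)\,d\omega$. Fix $\nu>1$ and put
$$A=1+\|\omega\|^2,\qquad q=\nu+d/2,\qquad p=\lfloor\nu\rfloor+1 .$$
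The RBF kernel $k_s(x,y)=e^{-\|x-y\|^2/(4s)}$ has density $g_s=(s/\pi)^{d/2}e^{-s\|\omega\|^2}$. After normalizing variance and lengthscale, the Matérn-$\nu$ kernel has density
$$S_*=\frac{\Gamma(q)}{\Gamma(\nu)\pi^{d/2}}A^{-q}=\int_0^\infty g_s\,\Lambda(ds),\qquad \Lambda(ds)=\frac{s^{\nu-1}e^{-s}}{\Gamma(\nu)}\,ds. \tag{1}$$

Densities of independent fields add. Hence, if $S\ge S'$, a field with density $S$ can be realized as a field with density $S'$ plus an independent field.

Gaussian smoothing is the operator $P_sw(x)=\mathbb E\,w(x+\sqrt s\,\xi)$, where $\xi\sim\mathcal N(0,I_d)$. Its Fourier multiplier is $e^{-s\|\omega\|^2/2}$.

### 3.2 Modeling for Constrained Bayesian Optimization

The coordinates of $F$ are independent centered stationary GPs with densities $S_0,\dots,S_m$. For a function $\psi(\omega)\ge0$, a *field with spectrum $\psi S$* is a vector field whose independent coordinates have densities $\psi S_0,\dots,\psi S_m$.

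### 3.3 Notations and Definitions

Norms are Euclidean for vectors and spectral for matrices. We write $B(x,r)$ for the closed ball, $N_{\mathcal X}(x)$ for the normal cone, $\nabla c$ for the $m\times d$ Jacobian, and $\|U\|_{\mathcal X}=\sup_{x\in\mathcal X}\|U(x)\|$.

**Definition 3.1 (KKT residuals).** As in Jing et al. (2026), both residuals are squared:
$$r_s(x,\lambda)=\operatorname{dist}^2\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\big),\qquad r_f(x)=\|c(x)\|^2 .$$

**Definition 3.2 (Penalty and local gap).** Given $\rho,h>0$ and a function $U=(U^f,U^c)$ with values in $\mathbb R^{1+m}$, let
$$\Phi_U=U^f+\rho\|U^c\|,\qquad \Delta_U(x)=\Phi_U(x)-\min_{\mathcal X\cap B(x,h)}\Phi_U .$$
Pointwise, $|\Phi_U-\Phi_{U'}|\le(1+\rho)\|U-U'\|$.

**Definition 3.3 (Local model).** Let $N=\binom{d+p-1}{p-1}$. Choose $u_1,\dots,u_N\in B(0,1)$ to maximize the absolute Vandermonde determinant for polynomials of degree less than $p$. Given values at the points $x+hu_l$, the *local model at $x$* is the polynomial of degree less than $p$ that interpolates them.

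By Cramer's rule, the Lagrange polynomials of the $u_l$ are bounded by $1$ on $B(0,1)$. Their gradients are bounded there by $p^2$. This follows from Kellogg's (1928) inequality $\sup\|\nabla Q\|\le(\deg Q)^2\sup|Q|$ on the unit ball.

## 4 Proposed Algorithm

The method follows a slowly changing sequence of problems, each distributed according to the prior, and takes one descent step on each. The penalty can fall only by its initial range plus what the changes add back. So at a typical time there is little descent left to make. The true problem is placed at a uniformly random time.

**Parameters.** Let $K,D,\gamma$ be as in Section 5.1, and let $\delta$ be the failure probability. For sufficiently large constants $C_0,C_1,C_2$ depending only on $\nu$, set
$$\theta=C_0\big(d+m+K+D+\sigma+\gamma^{-1}+\delta^{-1}+\log n\big), \tag{2}$$
$$G=10\delta^{-1}\big(1+\mathbb E\|F\|_{\mathcal X}+\mathbb E\|\nabla F\|_{\mathcal X}\big),\qquad \rho=4G/\gamma,$$
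$$h=(\theta^{C_1}/n)^{1/(2\nu)},\qquad h_j=\theta^{4j}h,\qquad M=\lceil\theta^{4\nu}\rceil .$$
Let $J\ge0$ be the largest integer with $M^Jh^\nu\le\theta^{-C_2}$, and let $T=M^J$. If no such integer exists, the algorithm returns its initial point.

**Resampled copies.** Define the decreasing filters
$$\Pi_0=1,\qquad \Pi_j=1-(1-e^{-h_j^2A})^p\quad(1\le j\le J),\qquad \Pi_{J+1}=0,$$
and let $\psi_j=\Pi_j-\Pi_{j+1}$. Draw fields $Z_{j,k}$ with spectrum $\psi_jS$, independent of each other and of $F$. Put
$$U_t=\sum_{j=0}^JZ_{j,\lfloor t/M^j\rfloor},\qquad 0\le t<T .$$
Each $U_t$ has the law of $F$. Its fine components are redrawn often and its coarse components rarely.

Draw $I$ uniformly from $\{0,\dots,T-1\}$, independently of the fields. For $t\le I$, let $j(t)$ be the least $j$ with $\lfloor t/M^j\rfloor=\lfloor I/M^j\rfloor$. Regarding the filters as convolution operators, define
$$F_t=U_t-\Pi_{j(t)}U_I+\Pi_{j(t)}F . \tag{3}$$
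Then $F_I=F$, and each earlier copy depends on $F$ only through a smoothed version of it.

**Local exploration.** For $1\le j\le J$, set
$$s_j=\frac{h_j^2}{\theta^6},\qquad R_j=\frac{h_j}{\theta},\qquad \varepsilon_j^2=\frac{\delta^2s_j^\nu}{400\,\theta^3(m+1)NM^j}.$$
The binomial theorem gives $\Pi_j=P_{s_j}W_j$, where
$$W_j=\sum_{l=1}^p(-1)^{l+1}\binom pl e^{-lh_j^2}P_{2lh_j^2-s_j}.$$
Evaluations of $F$ are used to build an estimate $\hat w_j$ of $W_jF$ near the iterates. With $j=j(t)$, the copy $F_t$ is approximated by
$$\tilde F_t(z)=U_t(z)-\Pi_jU_I(z)+\mathbb E_\xi\big[\hat w_j(z+\sqrt{s_j}\,\xi)\,\mathbf 1\{\|\xi\|\le\theta^2\}\big]. \tag{4}$$

**Local exploitation.** A *step on $U$ from $x$* computes the values $U(x+hu_l)$, adds independent artificial $\mathcal N(0,h^{2\nu}I)$ noise to each, and forms the local model $Q$. It then moves to a minimizer of $\Phi_Q$ over $\mathcal X\cap B(x,h)$. Ties are broken by a fixed measurable rule. A step on $\tilde F_t$ needs no new evaluation of $F$.

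**Algorithm 1: Multiscale resampled local optimization**

1. **Input:** $\mathcal X$, an initial point $x_0\in\mathcal X$, the budget $n$, the prior, and $\sigma,\gamma,\delta$.
2. If $J$ is undefined, return $(x_0,0)$. Otherwise draw $I$ and the fields $Z_{j,k}$.
3. For $t=0,\dots,I-1$, with $j=j(t)$:
   - **Exploration.** If no level-$j$ center lies within $R_j$ of $x_t$, make $x_t$ a level-$j$ center. In that case, use Lemma A.4 to estimate $W_jF$ on $B(x_t,3R_j)$ with accuracy $\varepsilon_j$ and failure probability $\delta/(10T)$. Extend $\hat w_j$ by this estimate wherever it is not yet defined.
   - **Exploitation.** Obtain $x_{t+1}$ by a step on $\tilde F_t$ from $x_t$.
4. Average $\lceil(1+\sigma^2)h^{-2\nu}\rceil$ evaluations of $F$ at each point $x_I+hu_l$. Form the local model $Q$ from the averages.
5. Put $\mu=4(\Delta_Q(x_I)+h^\nu)/h^2$. Let $\hat x$ minimize $\Phi_Q(x)+\mu\|x-x_I\|^2$ over $\mathcal X\cap B(x_I,h)$.
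6. Return $\hat x$ and a multiplier $\hat\lambda\in\rho\,\partial\|\cdot\|(Q^c(\hat x))$ satisfying
$$\nabla Q^f(\hat x)+\nabla Q^c(\hat x)^\top\hat\lambda+2\mu(\hat x-x_I)\in-N_{\mathcal X}(\hat x). \tag{5}$$

Since $h\le R_j=\theta^2\sqrt{s_j}$, formula (4) uses $\hat w_j$ only where it has been defined. Appendix A.4 shows that $\hat\lambda$ exists.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Gaussian process prior).** The densities $S_0,\dots,S_m$ are known. For some $\nu>1$ and $K\ge1$, each satisfies
$$S_i\ge S_*/K\qquad\text{and}\qquad\int_{A\ge y}S_i\,d\omega\le Ky^{-\nu}\quad\text{for all }y\ge1 .$$

The Matérn-$\nu$ prior satisfies this with $K=q^\nu$. Indeed, by (1), $1/A$ has the $\mathrm{Beta}(\nu,d/2)$ law under $S_*$. For $d\ge2$, its mass below $1/y$ is at most
$$\frac{\Gamma(q)}{\Gamma(\nu+1)\Gamma(d/2)}\,y^{-\nu}\le q^\nu y^{-\nu}.$$

**Assumption 5.2 (Domain).** The set $\mathcal X$ is compact and convex, with diameter at most $D$. The initial point $x_0$ is deterministic.

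**Assumption 5.3 (Regularity condition at a point $x$).** For a given $\gamma>0$,
$$\operatorname{dist}\big(\nabla c(x)^\top c(x),\,-N_{\mathcal X}(x)\big)\ge\gamma\|c(x)\|. \tag{6}$$

This is the inequality assumed by Jing et al. (2026). We use it only at the output, and only to bound infeasibility.

### 5.2 Convergence Rates

The proofs are in Appendix A. Probabilities are taken over the prior, the noise and the algorithm's randomness.

**Theorem 5.4.** *Suppose Assumptions 5.1 and 5.2 hold. Let $n\ge1$, $\gamma>0$ and $\delta\in(0,1)$, and let $\theta$ be given by (2). Algorithm 1 uses at most $n$ evaluations. There is a constant $C$, depending only on $\nu$, such that with probability at least $1-\delta$ all of the following hold.*

1. *Stationarity:* $\;r_s(\hat x,\hat\lambda)\le\theta^C n^{-(\nu-1)/\nu}$.
2. *Feasibility: if (6) holds at $\hat x$, then* $\;r_f(\hat x)\le\theta^Cn^{-1}$.
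3. *Local minimality:* $\;\Phi_F(\hat x)\le\Phi_F(z)+\theta^Cn^{-1/2}$ *for every $z\in\mathcal X$ with $\|z-\hat x\|\le n^{-1/(2\nu)}$.*
4. *Comparison with the start:* $\;\Phi_F(\hat x)\le\Phi_F(x_0)+1$.

By part 3, no feasible point in that neighborhood improves $f$ by more than $\theta^Cn^{-1/2}$. By part 4, it is enough for (6) to hold on the sublevel set $\{\Phi_F\le\Phi_F(x_0)+1\}$. Substituting $K=q^\nu$ gives the rates for the standard kernels.

**Corollary 5.5.** *Suppose all coordinates of $F$ have the Matérn-$\nu$ prior and Assumption 5.2 holds. Let $\mathsf P$ denote a polynomial, depending only on $\nu$, in $d,m,D,\sigma,\gamma^{-1},\delta^{-1}$ and $\log n$. With probability at least $1-\delta$,*
$$r_s(\hat x,\hat\lambda)\le\mathsf P\,n^{-3/5}\quad\text{for }\nu=5/2,\qquad r_s(\hat x,\hat\lambda)\le\mathsf P\,n^{-1/3}\quad\text{for }\nu=3/2 .$$
*In both cases, on the same event, $r_f(\hat x)\le\mathsf P\,n^{-1}$ if (6) holds at $\hat x$.*

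### 5.3 Optimality of the Exponents

The next result follows from a standard posterior-variance argument.

**Theorem 5.6.** *Suppose all coordinates of $F$ have the Matérn-$\nu$ prior with $\nu>1$, and let $\sigma>0$. Let any algorithm make $n$ adaptive evaluations in $\mathbb R^d$ and return $\hat x\in\mathcal X$.*

*(a) If $m\ge1$, then*
$$\mathbb P\Big(r_f(\hat x)\le\frac{m\sigma^2}{64(n+\sigma^2)}\Big)\le4^{-m}.$$

*(b) If $\mathcal X$ is a ball of positive radius, $k=d-m-1\ge1$ and $n\ge\sigma^2k$, then for a constant $c_\nu>0$,*
$$\mathbb P\Big(\inf_\lambda r_s(\hat x,\lambda)\le c_\nu\,k\,(\sigma^2k/n)^{(\nu-1)/\nu}\Big)\le4^{-k}.$$

Condition (6) can fail on a GP sample path, for instance when $\mathcal X$ contains no feasible point. On the following family it holds everywhere with high probability, so the upper and lower bounds apply together.

**Proposition 5.7.** *For the Matérn-$\nu$ prior with $\nu>1$, there are constants $R_\nu,c_\nu,C_\nu>0$ with the following property. Let $\mathcal X=B(0,R_\nu)$ and $1\le m\le c_\nu d$. With probability at least $1-C_\nu e^{-c_\nu d}$, condition (6) holds on all of $\mathcal X$ with $\gamma=c_\nu\sqrt d$.*

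**Remark 5.8 (Scope).** Theorem 5.4 concerns Algorithm 1 and gives no new bound for LCBO itself. We have not optimized the exponent $C$, and our polynomial has higher degree than that of Jing et al. (2026). The dependence on $1/\delta$ is polynomial. Assumption 5.1 excludes the pure RBF prior. The step subproblems are convex for $\nu<2$, but may be nonconvex for $\nu\ge2$.

## 6 Conclusion

Under a known Matérn prior with $\nu>1$, and regularity at the output, an approximate KKT point can be found at the rates at which one gradient and one constraint value can be estimated. The overhead is polynomial in the dimension and the other parameters in (2). Our analysis does not determine the best degree of that polynomial, or whether the dependence on $1/\delta$ can be made logarithmic. The results are theoretical, and the method has not been tested empirically.

## References

- Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A. B. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 2024.
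- Brunzema, P. and Trimpe, S. BayeSQP: Bayesian optimization through sequential quadratic programming. *NeurIPS*, 2025.
- Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 2011.
- Conn, A. R., Scheinberg, K., and Vicente, L. N. *Introduction to Derivative-Free Optimization*. SIAM, 2009.
- Cui, Y., Shi, Q., Wang, X., and Xiao, X. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.
- Eriksson, D. and Poloczek, M. Scalable constrained Bayesian optimization. *AISTATS*, 2021.
- Fan, Z., Wang, W., Ng, S. H., and Hu, Q. Minimizing UCB: a better local search strategy in local Bayesian optimization. *NeurIPS*, 2024.
- Gamarnik, D. The overlap gap property: a topological barrier to optimizing over random structures. *PNAS*, 2021.
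- Gardner, J. R., Kusner, M. J., Xu, Z., Weinberger, K. Q., and Cunningham, J. P. Bayesian optimization with inequality constraints. *ICML*, 2014.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Jing, J., Fan, Z., Ng, S. H., and Hu, Q. Local constrained Bayesian optimization. *ICML*, 2026. arXiv:2603.07965.
- Kellogg, O. D. On bounded polynomials in several variables. *Math. Z.*, 1928.
- Khare, A. Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.*, 2021.
- Lin, Q., Ma, R., and Xu, Y. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Comput. Optim. Appl.*, 2022.
- Lu, C. and Paulson, J. A. No-regret Bayesian optimization with unknown equality and inequality constraints using exact penalty functions. *IFAC-PapersOnLine*, 2022.
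- Müller, S., von Rohr, A., and Trimpe, S. Local policy search with Bayesian optimization. *NeurIPS*, 2021.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.
- Russo, D. and Van Roy, B. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- von Rohr, A., Vernade, C., and Fiedler, C. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
- Vybíral, J. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.
- Wilson, J. T., Borovitskiy, V., Terenin, A., Mostowsky, P., and Deisenroth, M. P. Pathwise conditioning of Gaussian processes. *JMLR*, 2021.
- Wu, K., Kim, K., Garnett, R., and Gardner, J. R. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.

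## A Proofs

Translate so that $x_0=0$. We write $a\lesssim b$ for $a\le\theta^Cb$, where $C$ depends only on $\nu$. The exponent does not depend on $j$, $t$ or $C_0$. Until $C_1$ and $C_2$ are fixed in Appendix A.4, it does not depend on them either. We take $C_0\ge100$ and as large as needed in terms of $\nu$.

In Appendices A.1–A.3 we assume that $J$ is defined. Then
$$h\le h_J\le1,\qquad \log(1/h)\le\theta,\qquad T\le h^{-\nu}\le\sqrt n,\qquad J\le\theta .$$

### A.1 Sample Paths and Local Models

**Lemma A.1.** *Let $h\le u\le1$. Let $V$ have spectrum at most $(1-e^{-u^2A})^pS$, and let $V'$ have spectrum at most $pe^{-u^2A}S$. With suprema over $B(0,D+1)$,*
$$\mathbb E\sup\|V\|\lesssim u^\nu,\qquad \mathbb E\sup\|\nabla V\|\lesssim u^{\nu-1},\qquad \mathbb E\sup\|\partial^\alpha V'\|\lesssim u^{\nu-p}\quad(|\alpha|=p).$$
*Moreover, $G\lesssim1$, $\rho\lesssim1$ and $\mathbb E\sup_{z\in\mathbb R^d}\|F(z)\|/(1+\|z\|)\lesssim1$.*

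*Proof.* Since $A\ge1$, the tail bound of Assumption 5.1 holds for all $y>0$. So the shell $2^k\le u^2A<2^{k+1}$ has $S_i$-mass at most $Ku^{2\nu}2^{-k\nu}$. Summing over $k\in\mathbb Z$ gives
$$\int\min\{(u^2A)^a,(u^2A)^b\}\,S_i\le C_{a,b,\nu}Ku^{2\nu}\qquad(0\le a<\nu<b). \tag{7}$$
Apply (7) with $(a,b)=(0,p)$ and $(1,p+1)$, and use $y^be^{-y}\le C_b\min\{1,y^b\}$. The scalar entries of $V$, $\nabla V$ and $\partial^\alpha V'$ then have variances $\lesssim u^{2\nu}$, $u^{2\nu-2}$ and $u^{2\nu-2p}$, respectively.

Let $\beta=\min\{1,(\nu-1)/2\}$, so that $1+\beta<\nu$. A derivative $Z$ of order $l$ of a scalar field with density $S'$ satisfies
$$\mathbb E|Z(x)-Z(y)|^2\le4\|x-y\|^{2\beta}\int A^{l+\beta}S' .$$
By (7), in each of our cases the integral is at most $\theta^Ch^{-C}$. In particular, these derivatives have continuous versions.

We use Dudley's entropy bound (Vershynin, 2018, Chapter 8) in the following form. Suppose a centered Gaussian field on a ball of radius $R$ has variance at most $v^2$ and $L^2$-increments at most $L\|x-y\|^\beta$. Then
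$$\mathbb E\sup|Z|\le C_\beta\,v\sqrt{d\log(2+R+L/v)} .$$
Here the logarithm is $\lesssim1$. Summing over the polynomially many entries proves the three displayed bounds.

The entries of $F$ and $\nabla F$ have variance $\lesssim1$, by (7) with $u=1$. The same argument therefore gives $G\lesssim1$, and so $\rho\lesssim1$. On $B(0,2^k)$ it gives $\mathbb E\sup\|F\|\lesssim\sqrt{k+1}$. Summing over $k\ge0$ with weights $2^{1-k}$ proves the last claim. ∎

**Lemma A.2.** *Let $U$ have the law of $F$, and let $x\in\mathcal X$ be any random point, possibly depending on $U$. Let $Q$ be the local model at $x$ built from values $U(x+hu_l)+\zeta_l$, where $\mathbb E\|\zeta_l\|\lesssim h^\nu$. Then*
$$\eta=\sup_{B(x,h)}\big(\|Q-U\|+h\|\nabla Q-\nabla U\|\big)\quad\text{satisfies}\quad\mathbb E\eta\lesssim h^\nu .$$

*Proof.* The noise contributes at most $(1+p^2)\sum_l\|\zeta_l\|$. We bound the noise-free error uniformly over $x\in\mathcal X$, so only the law of $U$ matters.

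Realize $U=V+V'$, where $V$ has spectrum $(1-e^{-h^2A})^pS$ and $V'$ has the remaining spectrum. Lemma A.1 applies to both with $u=h$.

The interpolation error of $V$, measured as in $\eta$, is $\lesssim\sup\|V\|+h\sup\|\nabla V\|$. Interpolation reproduces the Taylor polynomial of $V'$ at $x$ of degree $p-1$. So by Taylor's theorem the error of $V'$ is $\lesssim h^p\sum_{|\alpha|=p}\sup\|\partial^\alpha V'\|$. Both bounds have expectation $\lesssim h^\nu$. ∎

### A.2 Descent on Exact Copies

The *reference run* is the loop of Algorithm 1 with each step taken on the exact copy $F_t$ of (3). It is used only in the analysis.

**Lemma A.3.** *In the reference run,*
$$\mathbb E\,\Delta_F(x_I)\lesssim h^\nu+1/T,\qquad \mathbb E\big(\Phi_F(x_I)-\Phi_F(x_0)\big)_+\lesssim Th^\nu .$$

*Proof.* Condition on $I=i$. The fields $U_t$ and $U_i$ share exactly the components of index at least $j(t)$. Their cross-spectrum is therefore $\sum_{l\ge j(t)}\psi_lS=\Pi_{j(t)}S$.

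It follows that the Gaussian family $(U_t-\Pi_{j(t)}U_i)_{t\le i}$ is uncorrelated with $U_i$, and hence independent of it. This family is also independent of $F$, which has the law of $U_i$. By (3), $(F_t)_{t\le i}$ has the law of $(U_t)_{t\le i}$.

Define $y_0=x_0$, and obtain $y_{t+1}$ by a step on $U_t$ from $y_t$, for every $t<T$. This process and the fields $U_t$ are independent of $I$. By the preceding paragraph,
$$(F,x_I)\ \text{has the law of}\ (U_I,y_I). \tag{8}$$

Let $\eta_t$ be the model error at step $t$, as in Lemma A.2. Since the step minimizes the model penalty,
$$0\le\Delta_{U_t}(y_t)\le\Phi_{U_t}(y_t)-\Phi_{U_t}(y_{t+1})+2(1+\rho)\eta_t . \tag{9}$$
Put
$$\Xi=(1+\rho)\Big(2\sum_{t<T}\eta_t+\sum_{t<T-1}\|U_{t+1}-U_t\|_{\mathcal X}\Big).$$

Component $J$ never changes. Component $j<J$ changes fewer than $T/M^j$ times. Since $\psi_j\le1-\Pi_{j+1}$, Lemma A.1 gives
$$\mathbb E\|Z_{j,k}\|_{\mathcal X}\lesssim h_{j+1}^\nu\le\theta^{4\nu}M^jh^\nu .$$
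Together with Lemma A.2 and $J\le\theta$, this yields $\mathbb E\,\Xi\lesssim Th^\nu$.

Summing (9) over all $t$ gives
$$\sum_{t<T}\Delta_{U_t}(y_t)\le\Phi_{U_0}(y_0)-\Phi_{U_{T-1}}(y_T)+\Xi .$$
The first two terms on the right have expected absolute value $\lesssim1$. Divide by $T$ and use (8) to obtain the first claim.

Summing (9) over $t<i$ gives
$$\Phi_{U_i}(y_i)\le\Phi_{U_0}(x_0)+\Xi\le\Phi_{U_i}(x_0)+2\Xi .$$
With (8), this proves the second claim. ∎

### A.3 Simulating the Copies

By Lemma A.1 and Markov's inequality, there is a number $B_0\lesssim1$, computable from the prior, such that the event
$$\mathcal G=\{\|F(z)\|\le B_0(1+\|z\|)\text{ for all }z\}$$
has probability at least $1-\delta/10$.

**Lemma A.4.** *Let $x\in\mathcal X$, $1\le j\le J$ and $\varepsilon,\delta'\in(0,1)$. There is an estimator $\hat w$ that uses a fixed number $\lesssim\varepsilon^{-2}\log(2/\delta')$ of evaluations. For every fixed $F$ in $\mathcal G$, it satisfies $\sup_{B(x,3R_j)}\|\hat w-W_jF\|\le\varepsilon$ with probability at least $1-\delta'$.*

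*Proof.* Consider one term $P_vF$ of $W_jF$, so that $h_j^2\le v\le2p$. Let $Y$ be an evaluation at $x+\sqrt v\,\xi$. On $\mathcal G$ we have $\|Y\|_{L^4}\lesssim1$. A Gaussian change of measure gives
$$P_vF(x+\sqrt v\,u)=e^{-\|u\|^2/2}\,\mathbb E\big[Ye^{\langle u,\xi\rangle}\big].$$
We need this only for $\|u\|\le a:=3/\theta$. Replace the expectation by the average over $n'$ independent pairs $(Y,\xi)$, using the same pairs for every $u$.

Expand the exponential. The empirical mean of the tensor $Y\otimes\xi^{\otimes k}$ has expected Euclidean error at most $(n')^{-1/2}\|Y\|_{L^4}\,\big\|\|\xi\|^k\big\|_{L^4}$. So the expected uniform error is at most
$$\frac{\|Y\|_{L^4}}{\sqrt{n'}}\sum_{k\ge0}\frac{a^k}{k!}\big\|\|\xi\|^k\big\|_{L^4}\le\frac{2\|Y\|_{L^4}}{\sqrt{n'}}\big\|e^{2a\|\xi\|}\big\|_{L^4}\lesssim\frac1{\sqrt{n'}} .$$
The last step uses $\mathbb Ee^{8a\|\xi\|}\le e(1-32a^2)^{-d/2}$ and $\theta\ge100d$.

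Combining the $p$ terms, $\lesssim\varepsilon^{-2}$ evaluations give uniform error at most $\varepsilon/3$ with probability at least $3/4$. Now apply the median device of Nemirovski and Yudin (1983). Compute $\mathcal O(\log(2/\delta'))$ independent estimates. Return one within uniform distance $2\varepsilon/3$ of more than half of them, or the first if none exists.

By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of the estimates have error at most $\varepsilon/3$. The returned estimate then has error at most $\varepsilon$. ∎

At coarse levels, $\varepsilon_j$ can be much larger than the accuracy $h^\nu$ of a step. The next three lemmas show that this error still barely changes the law of the run, because a random component of each copy masks it.

**Lemma A.5.** *For $1\le j\le J$ and each $i$, we have $\psi_{j-1}S_i\ge a_j^2g_{s_j}$, where $a_j^2=s_j^\nu/\theta^2$.*

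*Proof.* Write $s=s_j$, $\tau=h_j^2$ and $y=sA$. Put $\tau'=h_{j-1}^2$ if $j\ge2$, and $\tau'=0$ if $j=1$. Then $\tau'\le s/q$ and $\tau-\tau'\ge s$.

For $a\ge b\ge0$ we have $a^p-b^p\ge a^{p-1}(a-b)$. Hence
$$\psi_{j-1}=(1-e^{-\tau A})^p-(1-e^{-\tau'A})^p\ge e^{-y/q}(1-e^{-y})^p\ge2^{-p}e^{-y/q}\min\{1,y\}^p .$$
By (1), $S_*/g_s=\Gamma(q)\Gamma(\nu)^{-1}s^\nu y^{-q}e^{y-s}$. Since $s\le1$,
$$\frac{\psi_{j-1}S_i}{g_s}\ge\frac{c_\nu s^\nu}{K}\,H(y),\qquad H(y)=\Gamma(q)\min\{1,y\}^p\,y^{-q}e^{(1-1/q)y}.$$

For $y\le1$ we have $H(y)\ge1$, because $d\ge2$ gives $q\ge p$ and $q>2$. For $y\ge1$, minimizing $y^{-q}e^{(1-1/q)y}$ and using Stirling's lower bound gives
$$H(y)\ge\Gamma(q)(e/q)^q(1-1/q)^q\ge\tfrac14\sqrt{2\pi/q}.$$
The claim follows for large $C_0$. ∎

**Lemma A.6.** *For any points $z_1,\dots,z_k$, real numbers $\ell_1,\dots,\ell_k$ and bounded measurable $w:\mathbb R^d\to\mathbb R$,*
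$$\Big(\sum_i\ell_iP_sw(z_i)\Big)^2\le k\,\|w\|_\infty^2\sum_{i,i'}\ell_i\ell_{i'}k_s(z_i,z_{i'}).$$

The case $w=1$ is Vybíral's (2020) inequality for the Gaussian kernel.

*Proof.* Let $v_z\in L^2(\mathbb R^d)$ be the square root of the $\mathcal N(z,sI)$ density. Then
$$\langle v_z,v_{z'}\rangle^2=k_s(z,z'),\qquad \langle v_z,wv_z\rangle=P_sw(z).$$
The operator $O=\sum_i\ell_i\,v_{z_i}\otimes v_{z_i}$ has rank at most $k$. Its squared Hilbert–Schmidt norm is the double sum in the statement. The single sum equals $\operatorname{tr}(Ow)$, where $w$ acts by multiplication. Therefore
$$|\operatorname{tr}(Ow)|\le\|w\|_\infty\|O\|_{\mathrm{trace}}\le\sqrt k\,\|w\|_\infty\|O\|_{\mathrm{HS}} .\qquad∎$$

**Lemma A.7.** *The laws of $(F,x_I)$ under Algorithm 1 and under the reference run are within total variation distance $\delta/4$.*

*Proof.* **Step 1: repairing failed estimates.** Fix $F\in\mathcal G$. Give each call of Lemma A.4 its own independent seed, consisting of its Gaussian vectors and observation noises.

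Define the *repaired run* as Algorithm 1, except that any estimate with error above $\varepsilon_j$ is replaced by $W_jF$. Each seed is independent of the center at which it is used, and there are at most $T$ calls. So the repaired run differs from Algorithm 1 with probability at most $\delta/10$.

**Step 2: the masks.** Partition the times $t<I$ into blocks according to the pair $(j,\lfloor t/M^{j-1}\rfloor)$, where $j=j(t)$. The component $Z_{j-1,\lfloor t/M^{j-1}\rfloor}$ occurs in $U_{t'}$ exactly for the times $t'$ in that block. It does not occur in $U_I$.

By Lemma A.5, each coordinate of this component can be realized as a GP with covariance $a_j^2k_{s_j}$, plus an independent remainder. Call the first summand a *mask*.

Condition on $F$, $I$, the seeds and all field components other than the masks. These have the same law in both runs. Only the masks and the artificial noises remain random.

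**Step 3: relative entropy.** List the noisy scalar values used by the steps as $Y_1,Y_2,\dots$, in the order in which they are computed. The location $z_i$ of $Y_i$ is a function of the earlier values, and it is the same function in both runs. In the reference run,
$$Y_i=\bar Y_i+\phi_{(i)}(z_i)+h^\nu\zeta_i .$$
Here $\phi_{(i)}$ is the relevant mask, $\zeta_i$ is standard normal, and $\bar Y_i$ is determined by the earlier values. The repaired run has one more term $b_i$, the relevant coordinate of $\tilde F_t(z_i)-F_t(z_i)$. This term is also determined by the earlier values.

Let $\Sigma$ be the covariance matrix of $(\phi_{(i)}(z_i)+h^\nu\zeta_i)_i$ for fixed locations, evaluated at the realized locations. Write $\Sigma=LL^\top$ for its Cholesky factorization. Row $i$ of $L$, and row $i$ of $L^{-1}$, depend only on $z_1,\dots,z_i$.

Given the same earlier values, $Y_i$ is normal with variance $L_{ii}^2$ in both runs, and the two means differ by $L_{ii}(L^{-1}b)_i$. The chain rule gives
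$$\mathrm{KL}(\text{repaired}\,\|\,\text{reference})=\tfrac12\,\mathbb E\big[b^\top\Sigma^{-1}b\big], \tag{10}$$
where the expectation is over the repaired run.

**Step 4: a pathwise bound.** Let $e_j=\hat w_j-W_jF$ on the final domain of $\hat w_j$, and let $e_j=0$ elsewhere. Then $\|e_j\|_\infty\le\varepsilon_j$.

Values of $\hat w_j$ are never overwritten. So (3) and (4) give, at every location $z$ used at level $j$,
$$\tilde F_t(z)-F_t(z)=P_{s_j}e_j(z)-\mathbb E_\xi\big[(e_j+W_jF)(z+\sqrt{s_j}\,\xi)\,\mathbf 1\{\|\xi\|>\theta^2\}\big].$$
Split $b=b'+b''$ according to these two terms. The split may depend on the whole run, since it is used only to bound the integrand in (10) pathwise.

After reordering, $\Sigma$ is block diagonal with one block per mask. Each block dominates the Gram matrix of $a_j^2k_{s_j}$. Use the identity
$$b'^\top\Sigma^{-1}b'=\sup_{\ell\ne0}\frac{(\ell^\top b')^2}{\ell^\top\Sigma\ell}$$
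in each block. By Lemma A.6, a level-$j$ block with $k$ entries contributes at most $k\varepsilon_j^2/a_j^2$. Level $j$ has at most $(m+1)NM^j$ entries in total. Hence
$$b'^\top\Sigma^{-1}b'\le\sum_{j=1}^J\frac{(m+1)NM^j\varepsilon_j^2}{a_j^2}=\frac{J\delta^2}{400\,\theta}\le\frac{\delta^2}{400}.$$

On $\mathcal G$ we have $\|W_jF(y)\|\lesssim1+\|y\|$. Also,
$$\mathbb P(\|\xi\|>\theta^2)\le2^{d/2}e^{-\theta^4/4}\le e^{-2\theta^3}.$$
By Cauchy–Schwarz, $|b_i''|\lesssim e^{-\theta^3}$. Since $\Sigma\succeq h^{2\nu}I$,
$$b''^\top\Sigma^{-1}b''\lesssim Th^{-2\nu}e^{-2\theta^3}\le e^{3\nu\theta-2\theta^3}.$$
For large $C_0$, the left side is therefore at most $\delta^2/400$.

Thus (10) is at most $\delta^2/200$, and Pinsker's inequality bounds the total variation distance by $\delta/20$. In both runs, $x_I$ is the same function of the values $Y_i$. Adding $\delta/10$ for the repair and $\delta/10$ for the complement of $\mathcal G$ completes the proof. ∎

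### A.4 Proof of Theorem 5.4

Assume first that $J$ is defined.

**Number of evaluations.** The times with $j(t)=j$ are consecutive, and there are fewer than $M^j$ of them. Each step has length at most $h$, and the iterates travel more than $R_j$ between successive centers. The number of level-$j$ centers is therefore at most
$$1+M^jh/R_j\le2\,\theta^{1-4j}M^j .$$
By Lemma A.4, each center costs $\lesssim\varepsilon_j^{-2}\lesssim M^j\theta^{-8\nu j}h^{-2\nu}$ evaluations. Since $M\le2\theta^{4\nu}$, level $j$ costs
$$\lesssim M^{2j}\theta^{-8\nu j-4j}h^{-2\nu}\le(4/\theta^4)^jh^{-2\nu}.$$
These bounds are summable over $j$, and line 4 costs $\lesssim h^{-2\nu}$. So the total is always at most $\theta^Ch^{-2\nu}=\theta^{C-C_1}n$.

Fix $C_1\ge\max\{C,\nu\}$. Then the budget is respected, and $h/2\ge n^{-1/(2\nu)}$.

**A good event.** Let $\eta$ be the error of the model in line 4, as in Lemma A.2. Consider the four bounds
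$$\|F\|_{\mathcal X}+\|\nabla F\|_{\mathcal X}\le G,\qquad \eta\lesssim h^\nu,$$
$$\Delta_F(x_I)\lesssim h^\nu+1/T,\qquad \Phi_F(x_I)-\Phi_F(x_0)\lesssim Th^\nu .$$
By Markov's inequality and Lemma A.2, each of the first two fails with probability at most $\delta/10$. By Lemma A.3, the same is true of the last two in the reference run. Lemma A.7 transfers those two to Algorithm 1 at a total cost of $\delta/4$. All four therefore hold with probability at least $1-\delta$, and we work on this event.

**Part 4.** Comparing $\hat x$ with $x_I$ in line 5 gives
$$\mu\|\hat x-x_I\|^2\le\Phi_Q(x_I)-\Phi_Q(\hat x)\le\Delta_Q(x_I).$$
Consequently,
$$\|\hat x-x_I\|<h/2,\qquad \Phi_F(\hat x)\le\Phi_F(x_I)+2(1+\rho)\eta . \tag{11}$$
It follows that $\Phi_F(\hat x)-\Phi_F(x_0)\le\theta^CTh^\nu\le\theta^{C-C_2}$. Fixing $C_2\ge C$ proves part 4.

From now on, exponents may depend on $C_1$ and $C_2$, which depend only on $\nu$. Maximality of $J$ gives $1/T<M\theta^{C_2}h^\nu$. Hence $\Delta_F(x_I)\lesssim h^\nu$.

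**Part 3.** If $z\in\mathcal X$ and $\|z-\hat x\|\le h/2$, then $z\in B(x_I,h)$. By (11),
$$\Phi_F(\hat x)-\Phi_F(z)\le\Delta_F(x_I)+2(1+\rho)\eta\lesssim h^\nu\lesssim n^{-1/2}.$$

**Part 1.** The first inequality of (11) holds on every run, so the ball constraint in line 5 is inactive. The objective in that line is a smooth function plus a finite convex function of a smooth map. Its first-order necessary condition over $\mathcal X$ (Rockafellar & Wets, 1998, Chapter 10) is exactly (5). Thus $\hat\lambda$ exists, and $\|\hat\lambda\|\le\rho$.

Since $\Delta_Q(x_I)\le\Delta_F(x_I)+2(1+\rho)\eta$, we have $\mu\lesssim h^{\nu-2}$. Replacing $\nabla Q$ by $\nabla F$ in (5) gives
$$r_s(\hat x,\hat\lambda)^{1/2}\le\mu h+(1+\rho)\eta/h\lesssim h^{\nu-1}. \tag{12}$$
Squaring and substituting the value of $h$ proves part 1.

**Part 2.** It suffices to show that $\|c(\hat x)\|\lesssim h^\nu$. Three cases are immediate:

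- If $c(\hat x)=0$, there is nothing to prove.
- If $Q^c(\hat x)=0$, then $\|c(\hat x)\|\le\eta$.
- If $r_s(\hat x,\hat\lambda)>1$, then (12) gives $1\lesssim h^\nu$, so $\|c(\hat x)\|\le G\lesssim h^\nu$.

Otherwise, let $u$ and $\hat u$ be the unit vectors along $c(\hat x)$ and $Q^c(\hat x)$. Then $\hat\lambda=\rho\hat u$ and $\|u-\hat u\|\le2\eta/\|c(\hat x)\|$. Since $N_{\mathcal X}(\hat x)$ is a cone, (6) gives
$$\gamma\le\operatorname{dist}\big(\nabla c(\hat x)^\top u,-N_{\mathcal X}(\hat x)\big)\le\frac{\|\nabla f(\hat x)\|+r_s^{1/2}}{\rho}+G\|u-\hat u\|\le\frac\gamma2+\frac{2G\eta}{\|c(\hat x)\|}.$$
Hence $\|c(\hat x)\|\le\rho\eta\lesssim h^\nu$, which proves part 2.

**Small budgets.** If $J$ is undefined, then $n<\theta^{C_1+2C_2}$ and the output is $(x_0,0)$. Part 4 is trivial. For large $C$, parts 1–3 hold on the event $\|F\|_{\mathcal X}+\|\nabla F\|_{\mathcal X}\le G$, because the bounds $G,\rho\lesssim1$ do not involve $J$. ∎

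### A.5 Proof of Theorem 5.6

Suppose a Gaussian vector $Z\in\mathbb R^l$ has any mean and has covariance at least $vI$. Multiplying its maximal density by the volume of a ball gives
$$\mathbb P(\|Z\|^2\le\alpha lv)\le\frac{(\alpha l/2)^{l/2}}{\Gamma(l/2+1)}\le(e\alpha)^{l/2}. \tag{13}$$

Condition on the algorithm's randomness and its data. This fixes $\hat x$ and the query points $z_1,\dots,z_n$. The coordinates of $F$ remain independent, and each has the same Gaussian posterior as under that fixed design. Revealing more jointly Gaussian information can only reduce a posterior covariance.

**(a)** Under the prior, write $c_i(z)=c_i(\hat x)\,b(z)+c_i^\perp(z)$, where $|b|\le1$ and $c_i^\perp$ is independent of $c_i(\hat x)$. Even after $c_i^\perp$ is revealed, the posterior precision of $c_i(\hat x)$ is at most $1+n/\sigma^2$. Apply (13) with $l=m$ and $\alpha=1/64$.

**(b)** For $s\le1$, use (1) to split off from $f$ an independent summand $f_s$ with covariance $\int_s^{2s}k_u\,\Lambda(du)$. Under the prior,
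$$\chi=\nabla f_s(\hat x)\sim\mathcal N(0,\kappa I),\qquad \kappa=\int_s^{2s}\frac{\Lambda(du)}{2u}.$$
The ratio $\kappa/s^{\nu-1}$ lies between two positive constants depending only on $\nu$.

Write $f(z)=\langle\chi,b(z)\rangle+f^\perp(z)$, with $f^\perp$ independent of $\chi$. Here
$$b(z)=\frac1\kappa\int_s^{2s}(z-\hat x)\,k_u(z,\hat x)\,\frac{\Lambda(du)}{2u}.$$
Then $\nabla b(\hat x)=I$. Also $\|b(z)\|^2\le2s$, because $\max_rr^2e^{-r^2/(2u)}=2u/e$.

Revealing $f^\perp$ shows that the posterior covariance of $\nabla f(\hat x)$ dominates $(\kappa^{-1}I+H)^{-1}$, where
$$H=\sigma^{-2}\sum_ib(z_i)b(z_i)^\top,\qquad \operatorname{tr}H\le2ns/\sigma^2 .$$
Take $s=(c'\sigma^2k/n)^{1/\nu}$, with $c'=c'(\nu)\le1$ small enough that $\kappa\operatorname{tr}H\le k/2$. Then at most $k/2$ eigenvalues of $H$ exceed $1/\kappa$. The remaining eigenvectors span a subspace $E$ of codimension at most $k/2$. On $E$, the posterior covariance is at least $\kappa/2$ as a quadratic form.

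Now also condition on $c$, which leaves the posterior of $f$ unchanged. On a ball, $N_{\mathcal X}(\hat x)$ spans at most one dimension. So the vectors in $E$ orthogonal to $N_{\mathcal X}(\hat x)$ and to every $\nabla c_i(\hat x)$ form a subspace of dimension $l\ge k/2$.

For every $\lambda$, the residual $r_s(\hat x,\lambda)$ is at least the squared norm of the projection of $\nabla f(\hat x)$ onto this subspace. Apply (13) with $v=\kappa/2$ and $\alpha=1/(256e)$. The probability that $\inf_\lambda r_s\le\alpha k\kappa/4$ is at most $16^{-l}\le4^{-k}$. Substituting the order of $\kappa$ proves (b). ∎

### A.6 Proof of Proposition 5.7

The matrix $H=\nabla c(0)$ has independent $\mathcal N(0,\kappa_0)$ entries, with $\kappa_0=1/(2\nu-2)$. Put $a=\sqrt{\kappa_0d}/2$.

The least singular value of a standard Gaussian $m\times d$ matrix is at least $\sqrt d-\sqrt m-t$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2018, Chapter 7). So for $m\le d/16$ we have $\sigma_{\min}(H)\ge a$, except with probability exponentially small in $d$.

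Let $\beta$ be as in Lemma A.1. By (1), the one-dimensional marginals of $S_*$ do not depend on $d$ and have a finite moment of order $2+2\beta$. For unit vectors $v$, Hölder's inequality therefore gives
$$\mathbb E|\partial_vc_i(x)-\partial_vc_i(x')|^2\le4\int\langle\omega,v\rangle^2|\langle\omega,x-x'\rangle|^{2\beta}S_*\le C_\nu\|x-x'\|^{2\beta}.$$

Consider the Gaussian process $u^\top(\nabla c(Ry)-H)v$, indexed by $y\in B(0,1)$ and unit vectors $u,v$. Its standard deviation is at most $C_\nu R^\beta$, and its $L^2$-increments are at most
$$C_\nu R^\beta\big(\|y-y'\|^\beta+\|u-u'\|+\|v-v'\|\big).$$
By Dudley's bound, its expected supremum is at most $C_\nu R^\beta\sqrt d$.

Choose $R=R_\nu$ small, and then $c_\nu$ small. Gaussian concentration gives, except with probability exponentially small in $d$,
$$\sup_{x\in\mathcal X}\|\nabla c(x)-H\|\le a/8,\qquad\|c(0)\|\le aR/8 .$$
On this event, integrating $\nabla c$ along the segment from $0$ to $x$ shows that $\|\nabla c(x)x-c(x)\|\le3aR/8$ for every $x\in\mathcal X$.

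If $c(x)=0$, then (6) is trivial. Otherwise put $g=\nabla c(x)^\top c(x)/\|c(x)\|$. Then
$$\|g\|\ge7a/8,\qquad \langle g,x\rangle\ge-3aR/8 .$$
The cone $-N_{\mathcal X}(x)$ is $\{0\}$ in the interior and the ray through $-x$ on the boundary. In either case the projection of $g$ onto it has norm at most $3a/8$. Hence $\operatorname{dist}(g,-N_{\mathcal X}(x))\ge a/2$, which is (6) with $\gamma=\sqrt{\kappa_0d}/4$. ∎
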